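# Shared Path Protection against Multiple Link Failures: An Approximate Max-Flow Min-Cut Theorem for Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Under shared path protection against $f$ link failures, a connection receives $f+1$ fixed edge-disjoint paths, and spare capacity is preassigned to groups of connections whose primary paths are disjoint. Under complete rerouting, all traffic may be routed afresh after every failure. We prove that in undirected networks with splittable demands the capacities needed by these two schemes differ by a factor of at most $\rho=O(f^5\log^6(2k)\log(2mk))$, where $k$ is the number of commodities and $m$ the number of edges. More strongly, if every cut can carry its demand after losing any $f$ edges, then paths and groups that load every edge to at most $\rho$ times its capacity can be found in expected polynomial time.**

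**For fixed $f$, this gives polylogarithmic approximations for the undirected versions of the three survivable multicommodity flow problems of Todimala and Ramamurthy, with no candidate paths or groups prescribed. A factor $\Omega(f)$ is necessary against complete rerouting, and a factor $\Omega(\log k)$ against cuts. In directed networks the gap can be linear in $k$ for one failure.**

Keywords: Multicommodity Flow, Shared Path Protection, Multiple Failures, Approximation Algorithms, Network Design.

## I. Introduction

Shared path protection is attractive because it leaves little to decide when a failure occurs. A connection whose primary path breaks moves to a backup path chosen in advance, and all other connections stay where they are. At the other extreme, complete rerouting computes a new multicommodity flow for every set of failed links. Its capacity requirement is a lower bound for every routing-based recovery scheme. This paper asks how much capacity the simplicity of path protection can cost.

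Todimala and Ramamurthy [1] formulate survivable versions of maximum multicommodity flow (SMMF), maximum concurrent flow (SMCF) and minimum cost concurrent flow (MC-SMCF) under shared path protection. Their algorithms treat one failure and take two objects as given. The first is a list of candidate path pairs. The second is a partition, on each edge, of the pairs backed up there into groups with disjoint primary paths. Their approximation ratios are measured against the best solution for that list and those partitions. They do not bound what is lost by choosing either object badly.

Much of the related work allows spare capacity to be pooled without groups; the authors in [2] compare the two ways of reserving it. Liu et al. [3] give a heuristic for spare capacity allocation. Stidsen et al. [4] optimize failure-independent path protection by column generation and prove that the pricing problem is strongly $\mathcal{NP}$-hard; see also [5]. On eight test networks they find that only 3% to 8% more capacity is needed than for complete rerouting. The authors in [6] give approximation algorithms for link restoration, where traffic is detoured locally around a failed edge. We know of no published polylogarithmic bound for end-to-end shared protection with multiple failures, or with preassigned groups.

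We prove such a bound with both features. Consider an undirected network with arbitrary capacities and splittable demands, subject to at most $f$ edge failures. Let $\lambda_{\rm grp}$, $\lambda_{\rm pool}$ and $\lambda_{\rm rr}$ be the largest multiples of the demands supported by protection with groups, pooled protection and complete rerouting. Let $\lambda_{\rm cut}$ be the largest multiple that every cut can carry after losing any $f$ edges. Our main result, Theorem 3, gives

$$\lambda_{\rm grp}\le\lambda_{\rm pool}\le\lambda_{\rm rr}\le\lambda_{\rm cut}\le O\big(f^5\log^6(2k)\log(2mk)\big)\,\lambda_{\rm grp}.\tag{1}$$

This is a survivable counterpart of the max-flow min-cut theorems of [7] and [8]. The same $f$ appears in all four quantities, so no spare connectivity is assumed.

Two examples with $f=1$ show what a proof must overcome. First, sharing is essential. A ring of $n$ edges of capacity 2 supports a unit demand between every two adjacent nodes under complete rerouting, but unshared backups need capacity $n$. Second, routes and groups must be chosen together. Suppose that $k$ unit connections have their backups on one common edge, and that every two of their primaries, but no three, share an edge. Pooling needs 2 units on the common edge, while any partition into groups needs $k$.

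Our approach is to divide the network into disjoint *domains*. The connections routed for one domain fit in the network without sharing, and their primaries stay inside the domain. Different domains can then use the same spare capacity. To keep the primaries inside, we leave only $2f$ boundary edges of a domain open to its connections. A path that leaves and returns takes two of them, so one of any $f+1$ disjoint paths never leaves.

Finding the domains requires rounding the dual of a linear program that packs systems of $f+1$ disjoint paths, known as multiroute flows. Approximate duality for these flows is known for two routes [9], three routes [10], and a single source, with a factor exponential in the number of routes [11]. The algorithms of [12] for more routes relax the connectivity threshold, which we cannot afford. We prove a covering lemma that keeps the threshold exact and is polynomial in $f$.

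Section II defines the problems and Section III proves the covering lemma. Sections IV, V and VI treat the SMMF, SMCF and MC-SMCF problems. Section VII treats integrality, Section VIII gives lower bounds and Section IX concludes.

## II. Survivable Multicommodity Flow Problems

Let $G=(V,E)$ be an undirected multigraph with $m$ edges and positive rational capacities $c$. Commodity $i\in\{1,\dots,k\}$ has distinct endpoints $s_i,t_i$ and a positive rational demand $d(i)$. Edges of capacity zero and commodities of demand zero are deleted whenever they arise. Fix an integer $f\ge1$ and put

$$h=f+1,\qquad L=\lfloor\log_2k\rfloor+1.$$

For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. Let $\mathrm{sep}(S)$ be the total demand of the commodities with exactly one endpoint in $S$. We extend $c$ and $d$ to sets by summation.

### A. Survivable Flow under Shared Protection

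A *bundle* for commodity $i$ is a tuple $P=(p_0,\dots,p_f)$ of pairwise edge-disjoint simple $s_i$–$t_i$ paths. The path $p_0$ is the primary and the others are backups.

A *survivable flow* consists of a finite list of bundles with weights $w(P)\ge0$, and a partition $\Pi_e$ for each edge $e$. The list may contain several copies of a bundle. The partition $\Pi_e$ divides the bundles having a backup through $e$ into *groups*, and the primaries within a group must be pairwise edge-disjoint. A group $\mathcal Q$ is allotted $b(\mathcal Q)$, the sum of its $f$ largest weights, or of all its weights if it has fewer than $f$ members. We define

$$\mathrm{load}(e)=\sum_{P:\,e\in p_0}w(P)+\sum_{\mathcal Q\in\Pi_e}b(\mathcal Q).$$

The flow is *feasible* if $\mathrm{load}(e)\le c(e)$ for all $e$. For $f=1$ this is the capacity constraint of [1]. The flow *carries* $d$ if the bundles of each commodity $i$ have total weight at least $d(i)$.

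When at most $f$ edges fail, each bundle uses its first surviving path. At most $f$ primaries in a group can break, so the traffic on $e$ is at most $\mathrm{load}(e)$. *Pooled protection* uses bundles in the same way but has no groups. It requires only that the traffic respect the capacities in every scenario.

The SMMF problem asks for a feasible survivable flow of maximum total weight. The SMCF problem asks for one that carries $\lambda d$ with $\lambda$ maximum. The MC-SMCF problem adds a budget $\sum_e\sigma(e)\,\mathrm{load}(e)\le U$, where $\sigma\ge0$ gives the edge costs. We optimize over all bundles and all partitions.

### B. Complete Rerouting and the Cut Condition

Let $\mathcal R$ be the set of pairs $(y,d)$ such that, for every $F\subseteq E$ with $|F|\le f$, the demands $d$ have an ordinary multicommodity flow in $G-F$ with capacities $y$. For fixed $f$, the set $\mathcal R$ has a linear programming description of polynomial size, with one flow for each $F$.

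If $(c,d)\in\mathcal R$, then the *cut condition* holds:

$$\mathrm{sep}(S)\le c(\delta(S)\setminus F)\qquad\text{for all }S\subseteq V,\ F\subseteq E,\ |F|\le f.\tag{2}$$

The first three inequalities of (1) follow from these definitions.

## III. Approximation Technique

### A. Primal-dual Formulation

Let $G'$ be a spanning subgraph of $G$, with boundaries denoted by $\delta'$, and let $K$ be a set of commodities. Let $\Gamma_i$ be the set of bundles for $i\in K$ in $G'$. Write $e\in P$ if any path of $P$ uses $e$. The program $\mathcal P(G',K)$ packs bundles without sharing:

$$\text{Maximize }\sum_Px(P)$$

$$\forall e:\ \sum_{P\ni e}x(P)\le c(e),\qquad\forall i\in K:\ \sum_{P\in\Gamma_i}x(P)\le d(i),\qquad x\ge0.$$

For edge lengths $\ell$, put $\ell(P)=\sum_{e\in P}\ell(e)$ and $\mathrm{vol}(\ell)=\sum_ec(e)\ell(e)$. The dual is

$$\text{Minimize }\mathrm{vol}(\ell)+\sum_{i\in K}d(i)z_i$$

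$$\forall i\in K,\ \forall P\in\Gamma_i:\ \ell(P)+z_i\ge1,\qquad\ell,z\ge0.$$

A shortest bundle can be found by a minimum cost flow computation [13]. The ellipsoid method therefore gives basic optimal solutions of both programs in polynomial time [14].

Call a commodity *far* if each of its bundles in $G'$ has length at least 1. This includes a commodity with no bundle. We write $a_+=\max\{a,0\}$ and $[a]=\min\{a_+,1\}$.

### B. Potentials

**Lemma 1:** Let a far commodity have endpoints $s,t$. In polynomial time one can find $g:V\to[0,1]$ with $g(s)=0$ and $g(t)=1$, and an edge set $H$, such that:

1. $|g(u)-g(v)|\le h\,\ell(e)$ for every edge $e=uv$ of $G'$ outside $H$;
2. for every $\theta\in(0,1)$, at most $f$ edges of $H$ have exactly one end in $\{v:g(v)\le\theta\}$.

*Proof:* If there is no bundle, Menger's theorem gives a set $S$ containing $s$ but not $t$ with $|\delta'(S)|\le f$. Take $H=\delta'(S)$ and let $g$ be the indicator of $V\setminus S$.

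Otherwise replace each edge $e$ by two opposite arcs of capacity 1 and cost $\ell(e)$. Let $\kappa_j$ be the minimum cost of an $s$–$t$ flow of value $j$. Then $\kappa_h$ is the length of a shortest bundle, so $\kappa_h\ge1$. Dropping the longest path of that bundle shows that $\kappa_h-\kappa_f\ge1/h$.

Take an integral minimum cost flow of value $f$ that uses at most one arc of each edge, and let $H$ be its edge set. Its residual network has no negative cycle. Let $\pi(v)$ be the residual distance from $s$ to $v$, possibly infinite. Augmenting along a shortest residual path gives $\kappa_f+\pi(t)\ge\kappa_h$, so $\pi(t)\ge1/h$. Put $g=[h\pi]$.

Both arcs of an edge outside $H$ are residual, which proves the first property. If the flow uses the arc $(u,v)$, then $(v,u)$ is residual with nonpositive cost, so $g(u)\le g(v)$. Hence no flow arc enters $\{g\le\theta\}$, and exactly $f$ leave it. ■

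### C. Isolation

Put $\beta=4hL$. A *ramp* is a function $\varphi:V\to[0,1]$ with

$$\sum_{e=uv\in E(G')}\big(|\varphi(u)-\varphi(v)|-\beta\ell(e)\big)_+\le f.\tag{3}$$

Given ramps $(\varphi_i)_{i\in I}$, a vertex $v$ is *private to $i$* if $\varphi_i(v)=1$ and $\varphi_j(v)=0$ for all other $j\in I$.

Rounding each ramp separately could charge an edge $|I|$ times. We avoid this by rounding the margin between the largest and second largest ramp. Such margins are familiar from low-diameter decompositions [15], [16]. Here they give a fractional form of the disjointness of isolating cuts [17].

**Lemma 2:** Given at most $k$ ramps, one can find in expected polynomial time an edge set $B$ with $\mathbb E\,c(B)=O(hL\beta)\,\mathrm{vol}(\ell)$, and sets $A_i\subseteq\{\varphi_i>0\}$, such that $A_i$ contains every vertex private to $i$ and $|\delta'(A_i)\setminus B|\le f$.

*Proof:* Define $\Phi:[0,1]^I\to[0,1]^I$ by $\Phi_i(x)=(x_i-\max_{j\ne i}x_j)_+$, where an empty maximum is 0. This map is continuous and piecewise linear. On each piece at most one coordinate of $\Phi$ is nonzero, and it is the difference of two coordinates of $x$, or $x_i$ itself if $|I|=1$. Integrating along a segment gives

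$$\|\Phi(x)-\Phi(y)\|_1\le\min\{\|x-y\|_1,\ 2\|x-y\|_\infty\}.$$

Let $\psi_i(v)=\Phi_i(\varphi(v))$, where $\varphi(v)$ is the vector of ramp values at $v$. For an edge $e=uv$, move from $\varphi(u)$ to $\varphi(v)$ in two steps. First move each coordinate toward its target by $\beta\ell(e)$, stopping if it arrives, and then complete the move. Applying the $\infty$-norm bound to the first step and the 1-norm bound to the second gives

$$a(e):=\sum_i|\psi_i(u)-\psi_i(v)|\le2\beta\ell(e)+\sum_i\big(|\varphi_i(u)-\varphi_i(v)|-\beta\ell(e)\big)_+.\tag{4}$$

One round proceeds as follows. Choose $\theta$ uniformly from $[0,1)$ and let $A_i=\{\psi_i>\theta\}$. This set lies in $\{\varphi_i>0\}$ and contains the vertices private to $i$. The expected number of sets $A_i$ whose boundary contains $e$ is $a(e)$. Put each edge that lies on some boundary into a set $B_0$ with probability $\min\{1,2\beta\ell(e)/a(e)\}$, using coins independent of $\theta$.

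Then $\Pr(e\in B_0)\le2\beta\ell(e)$, so $\mathbb E\,c(B_0)\le2\beta\,\mathrm{vol}(\ell)$. By (3) and (4),

$$\mathbb E\sum_i|\delta'(A_i)\setminus B_0|=\sum_e\big(a(e)-2\beta\ell(e)\big)_+\le f|I|.$$

So the expected number of indices with $|\delta'(A_i)\setminus B_0|\ge h$ is at most $(1-1/h)|I|$. Keep the sets $A_i$ of the other indices, add $B_0$ to $B$, and repeat with only the unsuccessful indices. A vertex private to one of these remains private to it.

The probability that an index remains after $r$ rounds is at most $k(1-1/h)^r$. The expected number of rounds is therefore $O(hL)$. Each round has conditional expected cost at most $2\beta\,\mathrm{vol}(\ell)$. ■

### D. The Covering Lemma

The next proof creates private vertices by sampling at geometrically decreasing rates, as in [15] and in algorithms for unique coverage [18].

**Lemma 3:** There is a number $\gamma=O(h^2L^4)$, with $\gamma\ge1$, for which the following holds. Suppose all commodities in $K$ are far, and let $\mu\ge0$ be any vertex weights. In expected polynomial time one can find an edge set $B$ and pairwise disjoint vertex sets $S_1,\dots,S_r$ such that:

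1. $c(B)\le\gamma\,\mathrm{vol}(\ell)$;
2. $|\delta'(S_j)\setminus B|\le f$ and $\mu(S_j)\le\mu(V)/2$ for every $j$;
3. every commodity in $K$ has an endpoint in some $S_j$.

*Proof:* Call a set *light* if its weight is at most $\mu(V)/2$. For $i\in K$, take $g_i,H_i$ from Lemma 1. One of $\{g_i<1/2\}$ and $\{g_i>1/2\}$ is light. The two properties in Lemma 1 also hold for $1-g_i$, so we may assume that $\{g_i<1/2\}$ is light. Call the endpoint at which $g_i=0$ the *anchor* of $i$.

For $0\le j\le L$, put $N_i^j=\{g_i\le j/(4L)\}$. These sets are light. For $0\le j<L$, put

$$\varphi_i^j=[\,j+1-4Lg_i\,].$$

This function is 1 on $N_i^j$ and 0 outside $N_i^{j+1}$. It is a ramp. Indeed, edges outside $H_i$ contribute nothing to (3). Its total variation on $H_i$ is the average, over $\theta\in(j/(4L),(j+1)/(4L))$, of the number of edges of $H_i$ leaving $\{g_i\le\theta\}$. That number is at most $f$.

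In one *pass*, do the following for each $j=0,\dots,L-1$. Sample each $i\in K$ independently with probability $q_j=2^{-j-2}$, and apply Lemma 2 to the sampled ramps $\varphi_i^j$. Collect all edges and sets returned.

Fix an anchor $v$ and let $n_j=|\{i:v\in N_i^j\}|$. Since $n_0\ge1$ and $n_L\le k<2^L$, some $j<L$ satisfies $n_j\ge2^j$ and $n_{j+1}<2^{j+1}$. The vertex $v$ is private at this level if exactly one index counted by $n_{j+1}$ is sampled and that index is also counted by $n_j$. This has probability at least

$$n_jq_j(1-q_j)^{n_{j+1}}\ge\tfrac14(1-n_{j+1}q_j)\ge\tfrac18.$$

Repeat independent passes until the collected sets cover every anchor. The expected number of passes is $O(L)$. The union $B$ of the collected edges thus has expected capacity

$$O(L\cdot L\cdot hL\beta)\,\mathrm{vol}(\ell)=O(h^2L^4)\,\mathrm{vol}(\ell).$$

Restart if $c(B)$ exceeds twice this bound. By Markov's inequality, the expected number of attempts is at most two.

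It remains to make the sets disjoint. The cut function $\partial(A)=|\delta'(A)\setminus B|$ satisfies

$$\partial(A\setminus A')+\partial(A'\setminus A)\le\partial(A)+\partial(A').$$

If two collected sets meet, one of the two differences therefore has $\partial\le f$. Replace the corresponding set by that difference. This preserves lightness and the union of the sets, and decreases the sum of their sizes. After polynomially many replacements the sets are disjoint. ■

## IV. Survivable Maximum Multicommodity Flow (SMMF)

A *layer* is a family of pairwise disjoint vertex sets $C$, each with weighted bundles $x_C$, such that:

- every primary of $x_C$ lies in the induced subgraph $G[C]$;
- for each $C$ separately and each edge $e$, $\sum_{P\ni e}x_C(P)\le c(e)$;
- over the whole family, commodity $i$ receives weight at most $d(i)$.

The *value* of a layer is its total weight. Backups may run anywhere in $G$.

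**Lemma 4:** Given a layer and $u>0$, replace each bundle of weight $x$ by $\lfloor x/u\rfloor$ copies of weight $u$. The copies can be grouped so that $\mathrm{load}(e)\le h\,c(e)$ for every $e$.

*Proof:* Fix $e$. For each $C$, number its copies that have a backup through $e$. Let group $r$ consist of the $r$-th copy from each $C$ that has one. The primaries in a group are vertex-disjoint. There are at most $c(e)/u$ groups, and each is allotted at most $fu$. All primaries through $e$ belong to a single $C$, so they add at most $c(e)$. ■

### A. The Algorithm

A *domain* is a triple $(C,R,K)$, where $C\subseteq V$, $R\subseteq\delta(C)$, and $K$ is a set of commodities with both endpoints in $C$. The edges of $R$ are its *ports*, and $Z=\delta(C)\setminus R$ is its *wall*. The domain is *proper* if $|R|\le2f$. Its *throughput* $\tau$ is the optimum of $\mathcal P(G-Z,K)$. Only the domain's own wall is removed in this program.

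Put $\alpha=600f^2L^2\gamma=O(f^4L^6)$. The Layer Algorithm is outlined in Fig. 1.

```
Layer Algorithm
1: D ← total demand
2: K0 ← { i : d(i) > D/(2k) }; generation 0 is {(V, ∅, K0)}
3: for t = 0, 1, ... while generation t is nonempty do
4:    for each domain (C, R, K) of generation t do
5:       compute its throughput τ and an optimal solution x
6:       if τ ≥ d(K)/α then
7:          accept C with the bundles x, ordered by Lemma 5
8:       else
9:          split the domain by Lemma 6, and put the parts
            that have commodities in generation t+1
```

Fig. 1. The Layer Algorithm.

The pattern of accepting a cluster or cutting it cheaply follows the well-linked decompositions of [19]. Our additional requirement is that every part remain proper. To meet it we halve the set of ports, much as boundaries are halved in the construction of tree decompositions [20].

### B. The Analysis

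**Lemma 5:** In a proper domain, every bundle in $G-Z$ for a commodity of $K$ has a path inside $G[C]$. That path can be made the primary.

*Proof:* A path with both ends in $C$ that visits $V\setminus C$ uses at least two ports. There are at most $2f$ ports and $f+1$ edge-disjoint paths. ■

**Lemma 6:** Assume (2). A proper domain $(C,R,K)$ with wall $Z$ and throughput $\tau$ can be split into proper domains $(C_j,R_j,K_j)$ with walls $Z_j$, where the $C_j$ are disjoint subsets of $C$ and $K_j\subseteq K$, such that

$$d(K_j)\le d(K)/2\quad\text{for all }j,\tag{5}$$

$$\sum_jc(Z_j)\le c(Z)+8f\gamma\tau,\tag{6}$$

$$d(K)-\sum_jd(K_j)\le4f\,c(Z)+10f\gamma\tau.\tag{7}$$

*Proof:* Let $G'=G-Z$ and let $(\ell,z)$ be an optimal dual solution. Discard the commodities with $z_i>1/2$, whose demand is at most $2\tau$. The rest are far for the lengths $2\ell$, and $\mathrm{vol}(2\ell)\le2\tau$. This graph and these lengths stay fixed throughout the proof.

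*One refinement.* Let $(C',R',K')$ be a domain with $C'\subseteq C$ whose commodities are all far. Given vertex weights $\mu$, apply Lemma 3 to $K'$. It returns sets $S_j$ and an edge set $B$ with $c(B)\le2\gamma\tau$.

For each $j$, form a child with vertex set $C'\cap S_j$. Its commodities are those of $K'$ with both endpoints in $S_j$. Its ports are of two kinds:

- *inherited* ports, the edges of $R'$ whose end in $C'$ lies in $S_j$;
- *new* ports, the edges outside $B$ that join $C'\cap S_j$ to $C'\setminus S_j$.

A new port has both ends in $C$, so it is not in $Z$. It therefore lies in $\delta'(S_j)\setminus B$, and a child has at most $f$ new ports.

Each port or wall edge of the parent passes to at most one child. Every other wall edge of a child is in $B$ and belongs to at most two children. So a refinement increases the sum of the wall capacities by at most $4\gamma\tau$.

A commodity of $K'$ that passes to no child has exactly one endpoint in some $S_j$. Apply (2) in $G$ to $S_j$, with $F=\delta'(S_j)\setminus B$. As the $S_j$ are disjoint, the lost demand is at most

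$$\sum_j\mathrm{sep}(S_j)\le\sum_jc\big(\delta(S_j)\cap(Z\cup B)\big)\le2c(Z)+4\gamma\tau.\tag{8}$$

*The sequence of refinements.* First refine the given domain, with $\mu$ placing weight $d(i)$ at $s_i$ for each remaining commodity $i$. Its children and all their descendants satisfy (5). Each child has at most $3f$ ports. An improper child must inherit at least $f+1$ of the at most $2f$ original ports, so there is at most one such child.

Now consider an improper domain with $2f+x$ ports, where $1\le x\le f$. Refine it with $\mu$ placing one unit at the inner end of each port. Each child inherits at most $f+\lfloor x/2\rfloor$ ports, and so has at most $2f+\lfloor x/2\rfloor$ in all. At most two children are improper, since each of those inherits at least $f+1$ of at most $3f$ ports.

By induction on $x$, at most $2x-1$ refinements make all descendants of this domain proper. For $x=1$, one suffices. For $x\ge2$, the number is at most $1+2(2\lfloor x/2\rfloor-1)\le2x-1$.

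There are thus at most $2f$ refinements in total. Summing the wall increases gives (6). Summing (8) and adding the initial loss $2\tau$ gives (7). ■

**Theorem 1:** If an undirected network satisfies (2) and has total demand $D$, the Layer Algorithm returns a layer of value at least $D/(4\alpha)$.

*Proof:* The accepted vertex sets are pairwise disjoint, so Lemma 5 shows that the output is a layer.

Step 2 discards at most $D/2$. By (5), a domain in generation $t$ has demand at most $D/2^t$. Its demand also exceeds $D/(2k)$, so $t\le L$. There are at most $2L$ generations.

The domains split in one generation have total throughput at most $D/\alpha$. By (6), the wall capacities in any generation sum to at most $16fL\gamma D/\alpha$. By (7), the demand lost in all splits is at most

$$2L\,(64f^2L+10f)\frac{\gamma D}{\alpha}\le148f^2L^2\frac{\gamma D}{\alpha}\le\frac D4.$$

The accepted domains therefore hold demand at least $D/4$. Each routes at least a $1/\alpha$ fraction of its demand. ■

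### C. Running Time

We may assume $f<m$, since otherwise any set separating a commodity violates (2). Each generation has at most $k$ domains. Each domain needs one linear program and at most $2f$ applications of Lemma 3. The expected running time is polynomial, even when $f$ is part of the input.

The cut condition is used only in (8), on sets that the algorithm has computed and can check. On an arbitrary input it therefore returns either the layer of Theorem 1 or a violation of (2).

**Theorem 2:** For fixed $f$, the undirected SMMF problem has an $O(f^5L^6)$-approximation algorithm running in expected polynomial time. The ratio holds against the optimum under complete rerouting.

*Proof:* Maximize $D=\sum_id(i)$ subject to $(c,d)\in\mathcal R$. If $D=0$, return the empty flow. Otherwise apply Theorem 1, and let $N$ be the number of bundles in the layer. Apply Lemma 4 with $u=D/(8\alpha N)$. This gives at most $8\alpha N$ copies, of total weight at least $D/(8\alpha)$. Dividing the weights by $h$ makes the flow feasible. ■

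## V. Survivable Maximum Concurrent Flow (SMCF)

### A. The Algorithm

Decreasing demands preserves (2), so we can remove one layer after another. We treat demands of very different sizes separately, which keeps their numerical range out of the bound. Put

$$M=2mk,\qquad T=\lceil4\alpha\ln(2kM)\rceil,\qquad\rho=24hT+4.$$

For an integer $a$, *class $a$* consists of the commodities with $M^a\le d(i)<M^{a+1}$. Let $G_a$ be obtained from $G$ by deleting the edges of capacity less than $M^a/(2m)$ and doubling the other capacities. The algorithm is outlined in Fig. 2.

```
Concurrent Algorithm
1: for each nonempty class a do
2:    repeat T times, or until no demand of class a remains:
3:       run the Layer Algorithm in G_a on the remaining demand
4:       subtract the weight routed for each commodity
5:    N ← number of bundles in these layers; u ← M^a/(4N)
6:    apply Lemma 4 to each layer with this u
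7:    multiply all weights of the class by 4
8: return all copies, keeping groups of different layers apart
```

Fig. 2. The Concurrent Algorithm.

### B. The Analysis

**Lemma 7:** If a set $S$ satisfies (2) in $G$ for all $F$, then it satisfies (2) in $G_a$ for the demands of class $a$.

*Proof:* We may assume that $S$ separates a commodity of class $a$. Then $c(\delta(S)\setminus F)\ge\mathrm{sep}(S)\ge M^a$. The deleted edges have total capacity at most $M^a/2$. At least half the capacity of $\delta(S)\setminus F$ therefore remains, and it is doubled. ■

**Theorem 3:** Let $f\ge1$, and let an undirected network satisfy the cut condition (2). Then there is a survivable flow that carries $d$ and has

$$\mathrm{load}(e)\le\rho\,c(e)\quad\text{for all }e,\qquad\rho=O\big(f^5\log^6(2k)\log(2mk)\big).$$

It can be found in expected polynomial time. In particular, (1) holds.

*Proof:* By Lemma 7 and Theorem 1, each layer of class $a$ removes at least a $1/(4\alpha)$ fraction of the remaining demand. After $T$ layers the total remainder is at most

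$$kM^{a+1}\exp(-T/(4\alpha))\le M^a/2.$$

The rounding in Step 6 loses at most $Nu=M^a/4$. A commodity $i$ of class $a$ thus receives weight at least $4(d(i)-3M^a/4)\ge d(i)$.

Fix an edge $e$. By Lemma 4, each layer contributes at most $4h\cdot2c(e)$ to its load, so each class contributes at most $8hT\,c(e)$. A class also contributes no more than its total weight, because a bundle uses $e$ at most once. For class $a$ that weight is at most $4kM^{a+1}\le2M^{a+2}$.

The classes with $M^{a+2}\le c(e)$ together contribute at most $4c(e)$, by a geometric sum. The classes with $M^a>2m\,c(e)$ do not use $e$. Every other class satisfies $c(e)/M^2<M^a\le Mc(e)$, so there are at most three of them. Hence $\mathrm{load}(e)\le(24hT+4)c(e)$.

Applying this to the demands $\lambda_{\rm cut}d$ and dividing all weights by $\rho$ proves (1). The running time is established next. ■

### C. Running Time

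There are at most $kT$ calls to the Layer Algorithm. The linear programs have 0–1 matrices with at most $m+k$ rows, so each subtraction of a basic solution adds only polynomially many bits to the demands. A class produces at most $kM^{a+1}/u=4kMN$ copies. Thus the bundles and groups can be listed explicitly in expected polynomial time.

By Lemma 7 and Section IV-C, on an arbitrary input the algorithm returns either the flow of Theorem 3 or a set violating (2).

**Corollary 1:** The undirected SMCF problem has a $2\rho$-approximation algorithm running in expected polynomial time, with $f$ part of the input. The ratio holds against $\lambda_{\rm cut}$.

*Proof:* If some commodity has no bundle, then $\lambda_{\rm cut}=0$. Otherwise

$$\frac{\min_ec(e)}{\sum_id(i)}\le\lambda_{\rm cut}\le\frac{c(E)}{\max_id(i)}.$$

Start with $\lambda$ at the upper bound and run the algorithm on $\lambda d$. Halve $\lambda$ whenever it reports a violation. After polynomially many runs it succeeds with $\lambda\ge\lambda_{\rm cut}/2$. Divide the weights by $\rho$. ■

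## VI. Minimum Cost Survivable Maximum Concurrent Flow (MC-SMCF)

Theorem 3 bounds the load edge by edge, so it also controls cost.

**Theorem 4:** For fixed $f$ and undirected networks, the following problems have $\rho$-approximation algorithms running in expected polynomial time:

1. the MC-SMCF problem, with no violation of the capacities or the budget;
2. the design problem of buying capacities $y\ge0$ of minimum cost $\sum_e\sigma(e)y(e)$ that support a survivable flow carrying $d$.

Both ratios hold against complete rerouting.

*Proof:* For the first problem, maximize $\lambda$ subject to $(y,\lambda d)\in\mathcal R$, $0\le y\le c$ and $\sum_e\sigma(e)y(e)\le U$. Apply Theorem 3 to $y$ and $\lambda d$, and divide the weights by $\rho$. The resulting flow has load at most $y$ and carries $\lambda d/\rho$.

For the second, minimize $\sum_e\sigma(e)y(e)$ subject to $(y,d)\in\mathcal R$. Apply Theorem 3 and buy $\rho y$. ■

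Pooled protection lies between protection with groups and complete rerouting. The ratios in Theorems 2 and 4 and Corollary 1 therefore hold for it as well.

## VII. Integrality

A lightpath cannot be split. With full wavelength conversion, the load in the next theorem is the number of channels needed on an edge.

**Theorem 5:** Let an undirected network satisfy (2), with every demand equal to 1. In expected polynomial time one can find a survivable flow with exactly one bundle of weight 1 per commodity and

$$\mathrm{load}(e)=O\big(\rho\,(c(e)+\log(2mk))\big)\quad\text{for all }e.$$

*Proof:* Remove up to $T$ layers in $G$ itself. As in Theorem 3, each commodity then has total weight at least $1/2$. Following [21], let each commodity independently select one of its bundles with probability proportional to weight. The selected bundle keeps its layer and its set $C$.

For a fixed layer, set $C$ and edge $e$, the number $Y$ of selected bundles using $e$ is a sum of independent indicators with mean at most $2c(e)$. The Chernoff bound gives $\Pr(Y\ge t)\le2^{-t}$ for $t\ge12c(e)$. There are at most $Tkm$ such triples. With probability at least $1/2$, all of them satisfy

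$$Y\le12c(e)+\log_2(2Tkm).$$

Repeat the selection until this holds, and form groups as in Lemma 4. The load of $e$ is at most $hT\,(12c(e)+\log_2(2Tkm))$. Since $f<m$, the logarithm is $O(\log(2mk))$. ■

## VIII. Lower Bounds

**Theorem 6:**

1. For every $f$, some undirected network with one commodity has $\lambda_{\rm rr}/\lambda_{\rm pool}=\Omega(f)$.
2. For every $f$, there are undirected networks with arbitrarily large $k$ and $\lambda_{\rm cut}/\lambda_{\rm rr}=\Omega(\log k)$.
3. For $f=1$ and every $k$, some directed network with $k+3$ nodes has $\lambda_{\rm rr}/\lambda_{\rm pool}\ge k/2$.

*Proof:* 1) Take an expander multigraph $X$ on $h$ vertices, with degrees at most an absolute constant $\Delta$ and $|\delta_X(W)|\ge|W|$ whenever $|W|\le h/2$. Give its edges capacity 1. Join a new vertex $s$ to every vertex of $X$ by an edge of capacity 1. Join every vertex of $X$ to a new vertex $t$ by two *exit* edges of capacity $2/h$. The demand from $s$ to $t$ is 1.

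Consider a cut $\{s\}\cup W$, with $W\subseteq V(X)$, after at most $f$ failures. If a non-exit edge of the cut survives, its capacity is at least 1. Otherwise $h-|W|+|\delta_X(W)|\le h-1$, which forces $|W|>h/2$. Fewer than $|W|$ of the $2|W|$ exit edges in the cut can then have failed, so the surviving capacity exceeds 1. By the max-flow min-cut theorem, $\lambda_{\rm rr}\ge1$.

Every bundle has exactly one path starting with each edge $sv$. Together these paths use at most $\Delta h/2$ edges of $X$, so at least half of them use at most $\Delta$ such edges. Consider a pooled solution of value $\lambda$. By averaging, there is a vertex $v$ such that, in bundles of total weight at least $\lambda/2$, the path through $sv$ exits within distance $\Delta$ of $v$ in $X$.

Fail the other $f$ edges at $s$. All this weight must use exit edges of total capacity at most $4(\Delta+1)^\Delta/h$. Hence $\lambda=O(1/f)$.

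2) Unit-capacity bounded-degree expanders with uniform demands have an ordinary flow-cut gap of $\Omega(\log k)$ [7]. Replace each edge by $2f$ parallel edges of capacity $1/f$. A cut that had $r\ge1$ edges retains capacity at least $2r-1\ge r$ after $f$ failures. The maximum concurrent flow without failures only doubles.

3) Take two parallel arcs from $s$ to $v$, each of capacity $k$. Add unit-capacity arcs $(v,z)$, $(v,t_i)$ and $(z,t_i)$ for $i=1,\dots,k$. There is a unit demand from $s$ to each $t_i$. These demands can be routed after any one arc fails, so $\lambda_{\rm rr}\ge1$.

Every bundle has one path through $(v,z)$ and one path avoiding it, and they use different arcs from $s$ to $v$. For one of these two arcs, the paths that use it and avoid $(v,z)$ belong to bundles holding at least half the total weight. When that arc fails, at least $\lambda k/2$ units cross $(v,z)$. Hence $\lambda_{\rm pool}\le2/k$. ■

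## IX. Conclusions

In undirected networks with splittable demands, the cut condition for $f$ edge failures suffices for shared path protection against $f$ edge failures, up to a factor polynomial in $f$ and $\log(2mk)$. Fixed end-to-end backups and preassigned sharing groups therefore cost at most this factor over complete rerouting. Theorem 6 shows that polynomial dependence on $f$ is necessary and that the result does not extend to general directed networks.

Our exponents are unlikely to be tight, and the bound is far above the overheads observed in [4]. We do not know whether the ratio to complete rerouting is bounded for fixed $f$. Node failures are also not covered, because a boundary vertex, unlike a boundary edge, can be adjacent to many domains.
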